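\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\n}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A SHORT PROOF AND A CORRECTION OF THE CONSISTENCY THEOREM FOR QUADRATIC MINIMAX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $k$ environments, each with a response and $p$ covariates, we study the set that minimizes the maximum of $m$ affine combinations of their quadratic risks. A theorem of Kennerberg and Wit states that, outside a null set of second moments, this set is finite and is consistently estimated by comparing finitely many explicit candidates. As printed, the theorem is false on open sets of parameters: the candidates can miss the minimizer, and the solution set can be infinite. We prove the printed conclusions at almost every parameter at which they are true, and we identify these parameters. With a completed list of candidates, we obtain all the conclusions at almost every parameter whose solution set is finite. The proof is short and self-contained. It rests on the fact that a set defined by polynomial conditions has a boundary of measure zero.
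\end{abstract}

\section{Introduction}
When data come from several environments, it is natural to judge a predictor by the environment in which it performs worst. This principle underlies maximin effects \citep{MB}, minimax regret for heterogeneous subgroups \citep{Mo} and worst-risk minimization in structural equation models \citep{KW23}. For linear predictors and squared loss it leads to minimizing a maximum of finitely many quadratic functions.

\citet{KW} study this problem without model assumptions and without convexity. Their Theorem 1 asserts that, for almost all second moments, the solution set is finite and can be consistently estimated from a finite list of candidates. The list consists of the stationary points of the individual quadratics and the minimizers along their pairwise intersections. The argument uses seven lemmas, and follows the candidates through resultants, discriminants and Gaussian elimination, once for the population and once for the sample.

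That statement cannot be proved as it stands. Three quadratics may be active at the minimizer, and then pairs do not suffice. With weights of both signs, the solution set may be a whole ellipsoid. Theorem \ref{main} below keeps the original hypotheses, determines up to a null set when each failure occurs, and proves the original conclusions everywhere else. It also removes the first failure by completing the list of candidates.

The simplification is that we never follow a candidate as the parameter moves. The sentence ``there is exactly one solution in each of these balls, and no other'' defines a set of parameters whose boundary is null. Countably many such sentences suffice. At almost every parameter, therefore, each of them that is true remains true nearby, and consistency follows from the law of large numbers. Finiteness comes from counting variables in the Lagrange equations.

The tools are not new. Lemma \ref{proj} is the Tarski--Seidenberg theorem \citep[Theorem 2.2.1]{BCR}. So that no work is hidden in it, we include its short proof by the sign tables of Cohen and H\"ormander, in Muchnik's form \citep{MO}. Lemma \ref{stable} is an elementary relative of the generic continuity theorems of \citet{DP} and \citet[Theorem 3.5]{DIL}, which are proved by stratification. We use a countable base instead, a device familiar from generic continuity in the sense of category \citep{Fort}. Solving optimality conditions for the parameters, as in Lemma \ref{finite}, is the idea behind the genericity results of \citet{SR} and \citet{DIL}. Their perturbations add an arbitrary linear term to the objective, which a change of second moments cannot always do. Lemma \ref{lagrange} is a form of the Fritz John condition. In a two-dimensional convex problem, \citet{Freni} likewise enumerate active sets of up to three environments.

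Section \ref{sec:problem} sets up the problem, and section \ref{sec:est} defines the estimators and states the theorem. Section \ref{sec:ex} gives the two counterexamples. Section \ref{sec:proof} contains the proof.

\section{The problem}\label{sec:problem}
For $1\le u\le k$, environment $u$ is a square integrable pair $(X_u,Y_u)$ with values in $\R^p\times\R$. Its risk at $\beta\in\R^p$ is
$$R_u(\beta)=\E\left[(Y_u-\beta^TX_u)^2\right]=\E[Y_u^2]-2\beta^TZ^u+\beta^TG^u\beta,$$
where $Z^u=\E[X_uY_u]$ and $G^u=\E[X_uX_u^T]$. Put $R=(R_1,\dots,R_k)$. Fix intercepts $\kappa_1,\dots,\kappa_m\ge0$ and non-zero weight vectors $w_1,\dots,w_m\in\R^k$. Each $w_i$ is entrywise non-negative or entrywise non-positive, and at least one is non-negative. The object to be estimated is
\begin{equation}\label{argm}
\B=\argmin_{\beta\in\R^p}f(\beta),\qquad f=\bigvee_{i=1}^mf_i,\qquad f_i=\kappa_i+w_i\cdot R.
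\end{equation}
The \emph{classical case} is $m=k$ and $f_i=R_i$.

The second moments of all the environments form a point $\theta\in\Theta^k=\R^d$, where $d=k(p+1)(p+2)/2$. Up to constant factors, $\theta$ is the list of coefficients of the polynomials $R_1,\dots,R_k$. Thus $R$, $f$ and $\B=\B(\theta)$ are defined for every $\theta\in\R^d$, whether or not it comes from a distribution.

The weights and intercepts impose a lower bound on $f$ that does not depend on $\theta$. Let
\begin{itemize}
\item $F(r)=\bigvee_{i=1}^m(\kappa_i+w_i\cdot r)$ for $r\in\R^k$, so that $f=F\circ R$;
\item $\phi=\inf F\in[-\infty,\infty)$, so that $f\ge\phi$;
\item $P=\{r\in\R^k:F(r)=\phi\}$, a convex set.
\end{itemize}
If $P\ne\emptyset$, let $q$ be the codimension of its affine hull. Write this hull as $\{\ell_1=\dots=\ell_q=0\}$, where the $\ell_a$ are affine functions with linearly independent linear parts.

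\begin{defin}
The parameter $\theta$ is degenerate if $f$ takes the value $\phi$ and $q<p$.
\end{defin}

For many choices of weights no parameter is degenerate. If all the $w_i$ are non-negative, or if they are linearly independent, then some $r$ has $w_i\cdot r<0$ for all $i$, and so $\phi=-\infty$.

\section{Estimation of the population minimizer}\label{sec:est}
We observe the first $n_u$ terms of an i.i.d.\ sequence of copies of $(X_u,Y_u)$, for each $u$. Write $\n=(n_1,\dots,n_k)$; limits are taken as $\min_un_u\to\infty$. Let $\hat\theta$ be the vector of empirical second moments and $\hat f$ the corresponding objective. The plug-in estimator is
$$\hat B(\n)=\argmin_{\beta\in\R^p}\hat f(\beta)=\B(\hat\theta).$$

\subsection{The candidates}
Call $I\subset\{1,\dots,m\}$ \emph{admissible} if $1\le|I|\le p+1$ and the vectors $w_i$, $i\in I$, are linearly independent. Let $B^I(\theta)$ be the set of $\beta$ for which there are real multipliers $\lambda_i$ with
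\begin{equation}\label{lag}
\sum_{i\in I}\lambda_i=1,\qquad \sum_{i\in I}\lambda_i\nabla f_i(\beta)=0,\qquad f_i(\beta)=f_j(\beta)\quad(i,j\in I).
\end{equation}
If $P\neq\emptyset$ and $q\ge p$, let $B^0(\theta)$ be the set of solutions of
\begin{equation}\label{floor}
\ell_1(R(\beta))=\dots=\ell_p(R(\beta))=0,
\end{equation}
and otherwise let $B^0(\theta)=\emptyset$. Our list of candidates is
$$C(\theta)=B^0(\theta)\cup\bigcup_{I\text{ admissible}}B^I(\theta).$$

We denote the list of \citet{KW} by $C_2(\theta)$. Write $f_i(\beta)=\beta^TA_i\beta-2b_i^T\beta+c_i$. Then $C_2(\theta)$ consists of the points $A_i^{-1}b_i$ and, for each $i<j$, the points that minimize $f_i$ among those of the form
\begin{equation}\label{pair}
\beta=\big((1-\lambda)A_i+\lambda A_j\big)^{-1}\big((1-\lambda)b_i+\lambda b_j\big),\qquad \lambda\in\R,\quad f_i(\beta)=f_j(\beta).
\end{equation}
Only invertible matrices contribute. A point \eqref{pair} lies in $B^{\{i,j\}}$ if $w_i$ and $w_j$ are linearly independent, and equals $A_i^{-1}b_i\in B^{\{i\}}$ if they are proportional. Hence $C_2(\theta)\subset C(\theta)$.

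For $D=C$ or $D=C_2$, the constructive estimators are
$$\hat B^D(\n)=\argmin_{\beta\in D(\hat\theta)}\hat f(\beta),\qquad
\hat B^D(\n)_\epsilon=\Big\{\beta\in D(\hat\theta):\hat f(\beta)<\inf_{D(\hat\theta)}\hat f+\epsilon\Big\}.$$

\begin{rema}
In \citet{KW} one symbol denotes both $\hat B(\n)$ and $\hat B^{C_2}(\n)$; we treat both. The inequality displayed there for the $\epsilon$-set is satisfied by every candidate. We use the intended one, which keeps the candidates whose value is within $\epsilon$ of the best.
\end{rema}

\subsection{Consistency}
We use the two modes of convergence of \citet{KW}. Here $\rho(x,S)$ is the Euclidean distance from $x$ to $S$.

\begin{defin}
Let $S\subset\R^p$ be finite. We write $S_n\uparrow S$ if $\sup_{s\in S_n}\rho(s,S)\to0$ and, for some $\delta>0$ and all large $n$, distinct points of $S_n$ are more than $\delta$ apart. We write $S_n\longrightarrow S$ if $S_n$ is eventually finite and
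$$\dist(S_n,S)=1_{|S_n|\ne|S|}+\sum_{s\in S_n}\rho(s,S)+\sum_{s\in S}\rho(s,S_n)\to0.$$
\end{defin}

If $S$ has the $r$ elements $s^1,\dots,s^r$, then $S_n\longrightarrow S$ says that eventually $S_n=\{s_n^1,\dots,s_n^r\}$ with $s_n^a\to s^a$. In particular it implies $S_n\uparrow S$.

\begin{thm}\label{main}
There is a Lebesgue null set $N\subset\Theta^k$ such that (a)--(c) hold whenever the population parameter $\theta$ lies outside $N$.
\begin{itemize}
\item[(a)] $\B$ is non-empty and $C(\theta)$ is finite. If $\theta$ is not degenerate, then $\B\subset C(\theta)$, so $\B$ is finite. If $\theta$ is degenerate, then $\B$ is infinite.
\item[(b)] If $\theta$ is not degenerate, then a.s.\ $\hat B(\n)\longrightarrow\B$, and hence $\hat B(\n)\uparrow\B$.
\item[(c)] Let $D=C$ or $D=C_2$. Then $D(\hat\theta)\longrightarrow D(\theta)$ a.s. If $\B\subset D(\theta)$, then a.s.\ $\hat B^D(\n)=\hat B(\n)$ for large $\n$, and there is an $\epsilon=\epsilon(\theta)>0$ such that a.s.
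$$\hat B^D(\n)\longrightarrow\B\qquad\text{and}\qquad \hat B^D(\n)_{\epsilon'}\longrightarrow\B\quad\text{for all }0<\epsilon'\le\epsilon.$$
If $\B\not\subset D(\theta)$, then a.s.\ no choice of sets $S_\n\subset D(\hat\theta)$ satisfies $S_\n\longrightarrow\B$.
\end{itemize}
The last part needs no exceptional set other than $\{\det G^u=0\}$ in each environment.
\begin{itemize}
\item[(d)] Let all weights be non-negative, as in the classical case, and let every $G^u$ be invertible. Then $|\B|=1$, and a.s.\ $\hat B(\n)\longrightarrow\B$ and $\hat B^C(\n)=\hat B(\n)$ for large $\n$. Only solutions of \eqref{lag} with positive multipliers are needed, and there is at most one for each $I$. If $m\le2$ or $p=1$, then $C$ may be replaced by $C_2$.
\end{itemize}
\end{thm}

\begin{rema}
With $D=C$ we obtain every conclusion of \citet[Theorem 1]{KW} at almost every parameter for which $\B$ is finite, with $\uparrow$ strengthened to $\longrightarrow$. With $D=C_2$ we see that, for almost every $\theta$, those conclusions hold for the original estimators if and only if $\B\subset C_2(\theta)$. So, up to a null set, the only cases we exclude are cases in which the original statement is false.
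\end{rema}

\section{Two counterexamples}\label{sec:ex}
Both failures occur on open sets of positive definite second moment matrices, all of which are realized by Gaussian environments. Neither can be absorbed in a null set.

\begin{exam}[Pairs do not suffice]
Consider the classical case with $k\ge3$ and $p\ge2$. Choose pairwise linearly independent unit vectors $v_1,\dots,v_k$ with $v_1+v_2+v_3=0$. Let $Y_u=v_u^TX_u+\xi_u$, with $(X_u,\xi_u)$ standard Gaussian in $\R^{p+1}$, and call the resulting parameter $\theta_0$. Then $R_u(\beta)=1+\Vert\beta-v_u\Vert^2$ and
$$f(\beta)\ge\tfrac13(R_1+R_2+R_3)(\beta)=2+\Vert\beta\Vert^2,\qquad f(0)=2.$$
Thus $\B(\theta_0)=\{0\}$. For $k=3$ this is the centre of an equilateral triangle, while $C_2(\theta_0)$ consists of the vertices and the midpoints of the sides.

At any point of $C_2(\theta)$, some two of the gradients $\nabla R_u$ are linearly dependent. At $(\theta_0,0)$ the gradients $-2v_u$ are pairwise independent, and this is an open condition. So there are $\delta>0$ and an open set $O\ni\theta_0$ such that $C_2(\theta)$ has no point of norm less than $2\delta$ for $\theta\in O$. The minimizer is continuous in $\theta$ (see the proof of (d)), so after shrinking $O$ it has norm less than $\delta$. For every $\theta\in O$ we have a.s.\ $\hat\theta\in O$ for large $\n$. All of $C_2(\hat\theta)$ is then at distance more than $\delta$ from $\B$, and even $\hat B^{C_2}(\n)\uparrow\B$ fails.
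\end{exam}

\begin{exam}[The solution set can be infinite]
Let $p\ge2$ and $T=R_1+\dots+R_k$, and take $f_1=T$ and $f_2=4-T$. Then $f=2+|T-2|$. On the non-empty open set where the second moment matrices are positive definite and $T(0)<2$, the set $\B$ is the whole ellipsoid $\{T=2\}$. Here $\phi=2$ and $q=1$.
\end{exam}

The examples locate two gaps in the original proof. A minimizer of $f$ lying on $\{f_i=f_j\}$ need not minimize $f_i$ along that set. Also, the coefficients of $f_i$ and $f_j$ cannot be varied independently when $w_i$ and $w_j$ are proportional.

\section{Proof of Theorem \ref{main}}\label{sec:proof}
A subset of $\R^n$ is \emph{semialgebraic} if membership in it is determined by the signs ($+$, $0$ or $-$) of finitely many real polynomials. Such a set has a null boundary. Indeed, the signs are locally constant away from the zeros of the non-zero polynomials involved, and the zero set of a non-zero polynomial is null by Fubini's theorem and induction on $n$. Readers who know the following classical lemma can skip its proof.

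\begin{lemma}[Tarski--Seidenberg]\label{proj}
The projection on $\R^n$ of a semialgebraic set $E\subset\R^n\times\R$ is semialgebraic.
\end{lemma}
\begin{proof}
Write points as $(y,x)$. Degrees, derivatives and leading coefficients refer to $x$, and the zero polynomial has degree $0$. Close the family defining $E$ under four operations on members of positive degree: differentiating; taking the leading coefficient; deleting the leading term; and, for $\deg U\ge\deg V$, taking the remainder $W$ in
$$a^{2\deg U}U=HV+W,\qquad \deg W<\deg V,$$
where $a$ is the leading coefficient of $V$. Each output has lower degree than its inputs, so the closed family is finite. List it in order of non-decreasing degree.

Fix $y$ and an initial segment of the list containing all members of degree $0$. The roots of those members that do not vanish identically in $x$ cut the line into points and open intervals. Call the left-to-right list of the sign vectors on these pieces the \emph{table}. We claim that it determines the table obtained by adding the next member $U$.

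If the leading coefficient of $U$ vanishes at $y$, then $U(y,\cdot)$ agrees with an earlier member. Otherwise the sign of this coefficient gives the signs of $U$ near $\pm\infty$. Each cut point is a root of an earlier $V$ whose leading coefficient is non-zero at $y$ (delete leading terms if necessary), and there $U$ has the sign of the earlier member $W$. On each open interval $U$ is strictly monotone, because $U'$ is an earlier member. So the signs at the two ends determine whether $U$ has a root inside, and its signs on the resulting pieces. This proves the claim.

By induction, the signs at $y$ of the members of degree $0$ determine the full table, and hence whether $(y,x)\in E$ for some $x$.
\end{proof}

Complements and finite unions of semialgebraic sets are semialgebraic. By Lemma \ref{proj}, so is any set described by finitely many polynomial inequalities, logical connectives and quantifiers over real variables. Each $f_i$ is a polynomial in $(\theta,\beta)$, so this applies to the graph $\{(\theta,\beta):\beta\in S(\theta)\}$ for $S=\B$, $C$ and $C_2$. The next lemma therefore covers all three.

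\begin{lemma}\label{stable}
Let $\theta\mapsto S(\theta)\subset\R^p$ have a semialgebraic graph. For all $\theta$ outside a null set, if $S(\theta)$ is finite and $\theta_n\to\theta$, then $S(\theta_n)\longrightarrow S(\theta)$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ be a finite, possibly empty, family of disjoint open balls with rational centres and radii. The set
$$E_{\mathcal U}=\{\theta: S(\theta)\text{ has exactly one point in each ball of }\mathcal U\text{ and no other point}\}$$
is semialgebraic. Discard the boundaries of these countably many sets. If $\theta$ remains and $S(\theta)$ is finite, there are families $\mathcal U$ of arbitrarily small balls with $\theta\in E_{\mathcal U}$. For each of them $\theta$ is an interior point of $E_{\mathcal U}$, so $\theta_n\in E_{\mathcal U}$ for large $n$.
\end{proof}

It remains to show that the candidates are finite in number and include the minimizers.

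\begin{lemma}\label{finite}
$C(\theta)$ is finite for all $\theta$ outside a null set.
\end{lemma}
\begin{proof}
We solve the defining equations for $\theta$ instead of $\beta$. If $g_1,\dots,g_s$ are affine combinations of the risks with linearly independent weight vectors, then their coefficients form part of an affine coordinate system on $\Theta^k$. To see this, complete the weight vectors to a basis of $\R^k$.

For admissible $I=\{i_1,\dots,i_s\}$, take $g_1=f_{i_1}$ and $g_a=f_{i_a}-f_{i_1}$ for $a\ge2$. Then \eqref{lag} becomes
$$\nabla g_1(\beta)+\sum_{a=2}^s\lambda_{i_a}\nabla g_a(\beta)=0,\qquad g_2(\beta)=\dots=g_s(\beta)=0.$$
These equations express $p+s-1$ coordinates, namely the linear coefficients of $g_1$ and the constant terms of $g_2,\dots,g_s$, as polynomials in the other coordinates and the $p+s-1$ variables $\beta,\lambda_{i_2},\dots,\lambda_{i_s}$. For $I=0$, take $g_a=\ell_a\circ R$. Then \eqref{floor} expresses the constant terms of $g_1,\dots,g_p$ as polynomials in the other coordinates and $\beta$. In both cases $\{(\theta,\beta):\beta\in B^I(\theta)\}$ is the image of a polynomial map $t\mapsto(\theta(t),\beta(t))$ in exactly $d$ variables.

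Fix $1\le l\le p$. There are $\binom{\nu+d+1}{d+1}$ monomials of degree at most $\nu$ in $\theta_1(t),\dots,\theta_d(t),\beta_l(t)$. As polynomials in $t$ they lie in a space of dimension $O(\nu^d)$, so for large $\nu$ they are linearly dependent. Thus there is a non-zero polynomial $Q_{I,l}$ with
\begin{equation}\label{roots}
Q_{I,l}(\theta,\beta_l)=0\qquad\text{whenever }\beta\in B^I(\theta).
\end{equation}
For $\theta$ outside a null set, none of the polynomials $Q_{I,l}(\theta,\cdot)$ vanishes identically. This leaves finitely many values for each $\beta_l$.
\end{proof}

We next use Carath\'eodory's theorem in two forms \citep[Section 17]{Rock}. A point in the convex hull of a subset of $\R^p$ is a convex combination of at most $p+1$ of its points. A non-zero vector that is a non-negative combination of given vectors is a positive combination of linearly independent ones among them.

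\begin{lemma}\label{lagrange}
Let $\theta$ be arbitrary. Every $\beta\in\B(\theta)$ with $f(\beta)>\phi$ solves \eqref{lag}, with positive multipliers, for some admissible $I$. If $\theta$ is not degenerate, then $\B(\theta)\subset C(\theta)$.
\end{lemma}
\begin{proof}
Let $\beta\in\B(\theta)$ with $f(\beta)>\phi$, and call $i$ active if $f_i(\beta)=f(\beta)$. The convex hull of the active gradients contains $0$, since otherwise a separating hyperplane gives a direction in which $f$ decreases. So $\sum_{i\in J}\alpha_i\nabla f_i(\beta)=0$ for a convex combination over a set $J$ of at most $p+1$ active indices. With $\mu=\sum_{i\in J}\alpha_iw_i$, this reads $\sum_u\mu(u)\nabla R_u(\beta)=0$.

If $\mu=0$, then $\sum_{i\in J}\alpha_i(\kappa_i+w_i\cdot r)$ is constant in $r$. It is at most $F(r)$, and equals $f(\beta)$ at $r=R(\beta)$, which contradicts $f(\beta)>\phi$. Hence $\mu\ne0$, and $\mu=\sum_{i\in I}\lambda_iw_i$ with $I\subset J$ admissible and all $\lambda_i>0$. Dividing the $\lambda_i$ by their sum gives \eqref{lag}.

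If instead $f(\beta)=\phi$ and $\theta$ is not degenerate, then $R(\beta)\in P$ and $q\ge p$, so $\beta\in B^0(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $N$ be the union of the null sets of Lemma \ref{stable} for $S=\B,C,C_2$, the null set of Lemma \ref{finite}, the sets $\{\det G^u=0\}$, and the boundaries of the two semialgebraic sets
$$E_D=\{\theta:\B(\theta)\subset D(\theta)\},\qquad D=C,\ C_2.$$
By the strong law of large numbers $\hat\theta\to\theta$ a.s., and we work on this event.

(a) Each $G^u$ is positive semidefinite and invertible, hence positive definite. Some $w_i$ is non-negative, so $f(\beta)\ge f_i(\beta)\to\infty$ as $\Vert\beta\Vert\to\infty$. Therefore $\B\ne\emptyset$. Lemmas \ref{finite} and \ref{lagrange} give the assertions about $C(\theta)$.

Now let $\theta$ be degenerate, with $f(\beta)=\phi$. By adding small affine functions to the risks we can freely perturb both the value and the derivative of $R$ at $\beta$. So there are parameters $\theta'$ arbitrarily close to $\theta$ for which $R(\beta)$ lies in the relative interior of $P$ and the map $(\ell_1,\dots,\ell_q)\circ R$ has rank $q$ at $\beta$. Since $q<p$, the implicit function theorem shows that $\beta$ is a non-isolated zero of this map. Its zeros near $\beta$ are sent by $R$ into $P$, so they are minimizers. Thus $\B(\theta')$ is infinite, and by Lemma \ref{stable} the set $\B(\theta)$ cannot be finite.

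(b) This is Lemma \ref{stable} with $S=\B$.

(c) The set $D(\theta)\subset C(\theta)$ is finite, with elements $\beta^1,\dots,\beta^r$ say. By Lemma \ref{stable}, eventually $D(\hat\theta)=\{\hat\beta^1,\dots,\hat\beta^r\}$ with $\hat\beta^a\to\beta^a$. A point of $\B\setminus D(\theta)$ therefore stays away from $D(\hat\theta)$, which proves the last assertion.

Suppose that $\B\subset D(\theta)$. Then $\B$ is finite, so (b) applies. Also $\theta$ is an interior point of $E_D$. Hence $\emptyset\ne\hat B(\n)\subset D(\hat\theta)$ for large $\n$, which gives $\hat B^D(\n)=\hat B(\n)\longrightarrow\B$. Finally,
$$\hat f(\hat\beta^a)-\min_b\hat f(\hat\beta^b)\to f(\beta^a)-\min f,$$
and this limit is zero exactly when $\beta^a\in\B$. Take $\epsilon>0$ smaller than all the non-zero limits. For $0<\epsilon'\le\epsilon$ we then have eventually $\hat B^D(\n)_{\epsilon'}=\{\hat\beta^a:\beta^a\in\B\}$, which converges to $\B$.

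(d) For all $\theta'$ near $\theta$ the matrices $A_i$ are positive definite, so $f$ is strictly convex and has a unique minimizer $\beta^*(\theta')$. On any sphere centred at $\beta^*(\theta)$, the function $f$ exceeds its value at the centre. This persists for $\theta'$ close to $\theta$, and convexity then puts $\beta^*(\theta')$ inside the sphere. So $\beta^*$ is continuous, and $\hat B(\n)\longrightarrow\B$.

Since $\phi=-\infty$, Lemma \ref{lagrange} shows that $\beta^*(\theta')$ solves \eqref{lag} with positive multipliers for some admissible $I$. In particular it lies in $C(\theta')$. Any such solution is the unique minimizer of the strictly convex function $\sum_{i\in I}\lambda_if_i$. It is therefore the unique minimizer of the common value of the $f_i$, $i\in I$, on the set where they agree. So each $I$ has at most one such solution, and it belongs to $C_2(\theta')$ if $|I|\le2$. The last condition is automatic when $m\le2$ or $p=1$. Taking $\theta'=\hat\theta$ completes the proof.
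\end{proof}

\begin{rema}
The completed estimator is constructive in the same sense as the original one: it reduces to finding roots of polynomials in one variable. The polynomials $Q_{I,l}$ in \eqref{roots} do not depend on the data and are obtained by linear algebra. For $\theta\notin N$ and large $\n$, the real roots of $Q_{I,l}(\hat\theta,\cdot)$, $1\le l\le p$, form a finite grid containing $B^I(\hat\theta)$. Testing a grid point in \eqref{lag} is a linear problem in the multipliers. We make no claim that this procedure is efficient.
\end{rema}

\end{document}
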